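# Reinforcement Learning in Unknown Feature Space: Matrix Products, Realizability, and Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning (RL) with features usually require a transition model of low dimension, or a function class that is closed under Bellman backups. We show that with finitely many actions both requirements can be dropped. Suppose the transition model has an embedding of norm $B$ in some Hilbert space, which may be unknown and of any dimension. Every MDP with bounded transition densities has such an embedding. Suppose the agent is given only a class $\mathcal F$ containing the optimal $Q$-function. For every fixed $\eta>0$, we obtain regret $\mathrm{poly}(A,B,H)\,N^{1/2+\eta}\sqrt{\log|\mathcal F|}$ over $N$ episodes, where $A$ is the number of actions and $H$ is the horizon. We also find an $\epsilon$-optimal policy in $\mathrm{poly}(A,B,H)\,\epsilon^{-2-\eta}\log|\mathcal F|$ episodes. Up to $\eta$, these are the optimal rates for contextual bandits. The embedding can be relaxed to uniform integrability of the next-state distributions, and we prove that no weaker condition on the set of these distributions suffices. The guarantees are statistical: the algorithms are not computationally efficient.

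## 1 Introduction

An agent in a Markov decision process (MDP) has to reach a state before it can learn about it. When the state space is large, it must also generalize between states. Yang and Wang (2019) showed how to do both when the transition model factors through known features,
$$P(s'\mid s,a)=\phi(s,a)^\top M^*\psi(s').$$
Their sharpest regret bound is linear in the dimension of $\phi$, or in its effective dimension for kernels. It uses a regularity condition, $\|\sum_s v(s)\psi(s)\|_2\le C_\psi\|v\|_\infty$, and they asked whether this condition can be relaxed.

In applications the agent rarely knows features for the dynamics. It has a parametric family, such as a neural network, that is rich enough to represent the optimal action-value function $Q^*$. This assumption is called *realizability*. By itself it is insufficient: exponentially many episodes can be necessary, even if $Q^*$ is linear (Krishnamurthy et al., 2016; Weisz et al., 2021, 2022). We study the following question:

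*Is realizability enough if features for the dynamics merely exist, with no bound on their dimension?*

We show that it is. The regularity condition alone makes exploration tractable, and we determine how far it can be relaxed.

### 1.1 Our Approach and Main Results

Let $Q^*\in\mathcal F$, and let the transition model have an unknown embedding of norm $B$. For every integer $q\ge1$ we prove the following, where $c$ is an absolute constant.

- **Sample complexity (Theorem 1).** An $\epsilon$-optimal policy can be found in
$$(BA^q)^{c}\,H\,(H/\epsilon)^{2+5/q}\log|\mathcal F|\quad\text{episodes}.$$
- **Regret (Theorem 2).** There is an algorithm with regret at most
$$(BHA^q)^{cq}\,N^{1/2+4/q}\sqrt{\log|\mathcal F|}.$$
- **The exact regularity condition (Theorem 3).** Fix a set of allowed next-state distributions. If it is uniformly integrable, then $\mathrm{poly}(H)\,\epsilon^{-2-o(1)}\log|\mathcal F|$ episodes suffice for every $A$. Otherwise the exponent of $1/\epsilon$ tends to infinity with $A$.

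Our algorithms eliminate hypotheses that have a nonzero Bellman error. The usual analysis writes the state distribution of a new policy as a linear combination of earlier ones. In infinite dimension this leaves a large residual. We propagate the residual through one more transition, project it again, and repeat. Each projection removes only a constant fraction, so it needs few policies, yet the residual decays geometrically. The resulting coefficients are entries of a *product of contraction matrices*. They are therefore bounded and have few parameters, and the agent can test all of them without knowing the features.

### 1.2 Related Literature

With known features, Jin et al. (2020) removed the need for $\psi$, and He et al. (2023) obtained minimax regret. Kernel bounds depend on an effective dimension or on smoothness (Yang et al., 2020; Vakili, 2024). Hu and Simchi-Levi (2026) determine the minimax rate for known Sobolev spaces. Golowich et al. (2024) learn $\ell_1$-bounded linear MDPs in polynomial time from given features. Wang et al. (2020) treat general classes of bounded eluder dimension. In all these works the agent has a class containing the relevant Bellman backups.

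Under realizability alone, OLIVE (Jiang et al., 2017) and its extensions (Du et al., 2021; Jin et al., 2021) have bounds in terms of a Bellman rank or an analogous dimension. Dong et al. (2020) obtain $\sqrt N$ regret for finite Bellman rank. We take optimistic elimination from OLIVE, and elimination at several accuracy levels from Dong et al. Our use of action gaps follows Abe and Long (1999). One step of our projection argument is a form of the elliptical potential lemma (Dani et al., 2008).

The closest work assumes *coverability*, meaning that one measure dominates the state-action distributions of all policies. Online guarantees under coverability also assume Bellman completeness (Xie et al., 2023) or realizable density ratios (Amortila et al., 2024). Mhammedi et al. (2024) need only realizability, but they use a simulator that resets to visited states. They also study bounded transition densities, under the name *pushforward coverability*. Xie and Jiang (2021) learn offline under realizability when the data distribution is given and dominates all transitions.

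To our knowledge, no polynomial bound was known for online RL without resets under realizability and bounded transition densities. Our result is an analogue for RL of smoothed online learning (Haghtalab et al., 2021).

## 2 Problem Formulation

An episodic MDP has a measurable state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, a horizon $H$, and an initial state $s_1$. At stage $h$, the reward $r_h$ and next state $s_{h+1}$ follow an unknown law depending on $(h,s_h,a_h)$. The next-state distribution is $P_h(\cdot\mid s_h,a_h)$. Rewards are nonnegative, and their sum from any stage and state is at most $1$. A random initial state can be modeled by adding one stage.

Policies are Markov and may be randomized. Let $J(\pi)$ be the expected return of $\pi$, and let $J^*$ be the optimal return. If $\pi^{(n)}$ is played in episode $n$, then
$$\mathrm{Regret}(N)=\mathbb E\sum_{n=1}^N\big(J^*-J(\pi^{(n)})\big).$$
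The policy $\pi\circ_h\pi'$ follows $\pi$ before stage $h$ and $\pi'$ from stage $h$ on. The letter $c$ denotes absolute constants that may change between uses.

**Assumption 1 (Realizability).** The agent is given a finite class $\mathcal F$, with $|\mathcal F|\ge3$, of tuples $f=(f_1,\dots,f_H)$ of functions $f_h:\mathcal S\times\mathcal A\to[0,1]$. Some $f^*\in\mathcal F$ satisfies $\max_h\|f^*_h-Q^*_h\|_\infty\le1/N$, where $N$ is the episode budget.

The tolerance allows $\mathcal F$ to be a net of an infinite class. For example, if each $Q_h^*$ is linear in $d$ known features, with features and parameters in the unit ball, then $\log|\mathcal F|=O(dH\log N)$.

**Assumption 2 (Unknown Feature Embedding).** There is $B\ge1$ and, for each $h$, a map $\phi_h$ from $\mathcal S\times\mathcal A$ into the unit ball of a Hilbert space, with the following property. For every measurable $v:\mathcal S\to[-1,1]$ there is $\theta$ with $\|\theta\|\le B$ and
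$$(P_hv)(s,a):=\int v\,dP_h(\cdot\mid s,a)=\langle\phi_h(s,a),\theta\rangle\quad\text{for all }(s,a).$$

The agent knows only $B$. The model and regularity condition of Yang and Wang give $B=C_\psi\|M^*\|_{\rm op}\sup\|\phi\|$. If the transitions have densities $p(\cdot\mid s,a)\le C$ with respect to some probability measure $\nu$, then $\phi=p/\sqrt C\in L_2(\nu)$ gives $B=\sqrt C$. No continuity is needed.

Our proofs use only the following weaker condition.

**Assumption 2′ ($(C,\delta)$-Regularity).** Let $C\ge1$ and $\delta\in(0,1)$. For each $h$ there is an unknown measure $\nu_h$ of total mass at most $C$ such that
$$P_h(E\mid s,a)\le\nu_h(E)+\delta\quad\text{for all }(s,a)\text{ and all measurable }E.$$

**Proposition 1.** Assumption 2 implies $(B^2/\delta,\delta)$-regularity for every $\delta\in(0,1)$.

**Notation.** For $f\in\mathcal F$, let $V_h^f(s)=\max_af_h(s,a)$ and $V^f_{H+1}=0$, and let $\pi_f$ be a greedy policy. Along a trajectory define
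$$\mathrm{gap}_h^f=V_h^f(s_h)-f_h(s_h,a_h),\qquad \ell_h^f=f_h(s_h,a_h)-r_h-V_{h+1}^f(s_{h+1})\in[-2,1].$$
The Bellman error of $f$ under $\pi$ is $\mathcal E_h(f,\pi)=\mathbb E_\pi\ell_h^f$. Telescoping gives
$$\sum_{l=h}^H\big(\mathrm{gap}_l^f+\ell_l^f\big)=V_h^f(s_h)-\sum_{l=h}^Hr_l.\tag{1}$$

To avoid boundary cases, the agent simulates dummy stages $h\le0$. In these stages the state stays at $s_1$, every policy is uniform, and all gaps are zero. Dummy transitions are $(C,\delta)$-regular.

## 3 RL Exploration in Unknown Feature Space

### 3.1 The Matrix Product Elimination Algorithm

Fix an integer $q\ge1$ and an accuracy $\Delta\in(0,1)$. Set
$$\delta=(16A)^{-q-1},\quad L=\Big\lceil\frac{4C}{\delta}\Big\rceil,\quad k=\Big\lceil\frac{\log(64L/\Delta^2)}{q\log(16A)}\Big\rceil,\quad R=(3A)^kL,\quad \zeta=\frac{\Delta}{8kR}.\tag{2}$$
The number $L$ takes the place of the feature dimension. It does not depend on $\Delta$. Since $L\ge1024A$,
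$$R\le16AL\,(64L/\Delta^2)^{1/q}\le L^3\Delta^{-2/q}.\tag{3}$$

**Matrix product weights.** Let $\Pi$ be a finite policy class. Fix a stage $h$ and a list $\mathcal L=(\pi_1,\dots,\pi_{t-1})$ of policies. We call the stages $h-k+1,\dots,h$ the *window*. For a further policy $\pi_t\in\Pi$, each stage $l$ of a trajectory defines the matrix
$$D_l=\mathrm{diag}\big(\pi_{1,l}(a_l\mid s_l),\dots,\pi_{t,l}(a_l\mid s_l)\big).$$
Let $\mathcal U_t$ be a $\zeta$-net of the operator-norm unit ball of $t\times t$ matrices, with $|\mathcal U_t|\le(3/\zeta)^{t^2}$. For $i<t$, let $\mathcal W_{h,i}(\mathcal L)$ consist of all functions
$$w=\big[U_{h-k+1}D_{h-k+1}\cdots U_hD_h\big]_{i,t},\qquad U_l\in\mathcal U_t,\quad \pi_t\in\Pi.\tag{4}$$
Every factor is a contraction, so $|w|\le1$. For lists of length at most $L$,
$$\log|\mathcal W_{h,i}(\mathcal L)|\le\omega:=\log|\Pi|+k(L+1)^2\log(3/\zeta).$$

**The elimination test.** Write $\widehat{\mathbb E}$ for the average over a batch of $n$ episodes, and let $\iota$ be a confidence parameter. A hypothesis $g$ *passes the test* at stage $h$ for a set of weights if every weight $w$ in the set satisfies
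$$\big|\widehat{\mathbb E}[w\,\ell_h^g]\big|\le3\sqrt{\iota\,\widehat{\mathbb E}[w^2]/n}+2/n.\tag{5}$$

> **Algorithm 1: Matrix Product Elimination**
>
> **Input:** $\mathcal F$, $C$, $q$, accuracy $\epsilon$, failure probability $p$.
>
> **Initialize:** $\Delta=\epsilon/(4H)$, $\Pi=\{\pi_f:f\in\mathcal F\}$, $\iota=\omega+\log(7H^2L^2|\mathcal F|/p)$, $n=\lceil(36R/\Delta)^2\iota\rceil$, $\mathcal G=\mathcal F$, and empty lists $\mathcal L_1,\dots,\mathcal L_H$.
>
> **Repeat**, for at most $N=HL^2n$ episodes in total:
> 1. Select $f\in\arg\max_{g\in\mathcal G}V_1^g(s_1)$ and play $\pi_f$ for $n$ episodes.
> 2. If $|\widehat{\mathbb E}\ell_h^f|\le2\Delta$ for all $h$, return $\pi_f$. Otherwise choose a violating $h$ and append $\pi_f$ to $\mathcal L_h$.
> 3. For each $\pi_i\in\mathcal L_h$, play $\pi_i\circ_{h-k+1}\mathrm{unif}$ for $n$ episodes. Remove from $\mathcal G$ every $g$ that fails (5) for $\mathcal W_{h,i}(\mathcal L_h)$.

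### 3.2 Sample Complexity Bound

**Theorem 1.** Let $\epsilon,p\in(0,1)$. Suppose Assumption 1 holds and the MDP is $(C,\delta)$-regular for $\delta=(16A)^{-q-1}$. With probability at least $1-p$, Algorithm 1 returns an $\epsilon$-optimal policy. It uses
$$N\le(C/\delta)^c\,H\,(H/\epsilon)^{2+5/q}\log(|\mathcal F|/p)$$
episodes. Under Assumption 2 the first factor can be replaced by $(BA^q)^c$.

The tolerance $\delta$ depends on neither $\epsilon$ nor $H$. By Proposition 1, it is therefore enough that each transition be within total variation $\delta/2$ of a model satisfying Assumption 2. This constant embedding error causes no loss in final accuracy.

**Proof Sketch.** In suitable $L_2$ spaces, a regular transition is the sum of a Hilbert–Schmidt operator and an operator of small norm. Take any $L$ signed state distributions and advance each by its own policy. A triangular change of basis then shrinks all of them by the factor $\sqrt{2A\delta}$, while its diagonal entries have geometric mean at least $1/e$. After $k$ repetitions, the Bellman error under some policy in the list is controlled by the tests (5) on earlier policies. Hence no list reaches length $L$. Full proofs are in the appendix.

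**Near optimality.** Consider a two-stage MDP that moves to one of $d$ states uniformly at random and then offers two actions with unknown mean rewards. It satisfies Assumption 2 with $B=1$. The standard hard instances have $|\mathcal F|=2^d$. They require $\Omega(d/\epsilon^2)$ episodes and force regret $\Omega(\sqrt{dN})$ (see Agarwal et al., 2012). Polynomial dependence on $A$ is also necessary, because multi-armed bandits are a special case.

## 4 RL Exploration with Near-Optimal Regret

The uniform actions in Algorithm 1 can cost constant regret per episode. We now randomize mostly among actions that earlier hypotheses consider nearly optimal. Before playing any policy many times, we check it at successively finer accuracies.

### 4.1 The Multilevel Algorithm

Let $\Delta=\sqrt{\log|\mathcal F|/N}$. We may assume $\Delta<1$, since Theorem 2 is otherwise trivial. Keep the parameters (2), and set
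$$\Delta_j=\Delta^{j/q}\ \ (0\le j\le q),\qquad\kappa=\Delta^{-1/q},\qquad K=(HL)^q,\qquad G=16AH^2K.$$

**Spliced policies.** For a nonempty $\mathcal X\subseteq\mathcal F$ and $0\le m\le q$, let $\beta(\mathcal X,m)$ be the policy that is uniform on
$$\mathcal A_l(s;\mathcal X,m)=\big\{a:\ V_l^g(s)-g_l(s,a)\le\Delta_m\text{ for some }g\in\mathcal X\big\}.$$
A policy is an *$(\mathcal X,m)$-splice* if at each stage it agrees with some $\beta(\mathcal X',m')$, where $\emptyset\ne\mathcal X'\subseteq\mathcal X$ and $m'\ge m$. Let $\Pi$ be the class of all splices with $|\mathcal X|\le K$. Then $\log|\Pi|\le H(K\log|\mathcal F|+\log(q+1))$. Use this class in (4), and set
$$\iota=\omega+\log(7HN^2|\mathcal F|),\qquad n_0=(36Rq\kappa)^2G\iota/\Delta.$$

**Stratifying by gaps.** Given $\mathcal X$, a stage $h$ and a level $j\ge1$, define
$$\chi=\max_{h-k<l\le h}\ \min_{g\in\mathcal X}\ \mathrm{gap}_l^g.$$
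Partition trajectories into the events $I_m=\{\Delta_{m+1}<\chi\le\Delta_m\}$ for $0\le m<j-1$, and $I_{j-1}=\{\chi\le\Delta_{j-1}\}$. Let
$$u_m=\mathbf 1_{I_m}\prod_{l=h-k+1}^h\frac{|\mathcal A_l(s_l;\mathcal X,m)|}{A}\in[0,1].$$
On $I_m$, this is the likelihood ratio of uniform play to $\beta(\mathcal X,m)$ within the window.

> **Algorithm 2: Multilevel Matrix Product Elimination**
>
> **Initialize:** $\mathcal G=\mathcal F$, and empty sets $\mathcal X_j$ and lists $\mathcal L_{j,h}$ for $j\in[q]$, $h\in[H]$. Stop as soon as $N$ episodes have been played.
>
> **Repeat** the following *iteration*:
> 1. Select $f\in\arg\max_{g\in\mathcal G}V_1^g(s_1)$ and add it to every $\mathcal X_j$.
> 2. Call $\mathrm{Check}(\beta(\{f\},q),\{f\},q)$. If there is no alarm, play $\beta(\{f\},q)$ in all remaining episodes.
> 3. While the latest call has returned an alarm $(j,h,\pi)$: append $\pi$ to $\mathcal L_{j,h}$, empty all sets and lists of levels greater than $j$, and call $\mathrm{Refine}(j,h)$.
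>
> **Check$(\pi,\mathcal X,m)$:**
> 1. Let $\mathcal N=\{\pi\}\cup\{\pi\circ_h\beta(\{g\},m):h\in[H],\,g\in\mathcal X\}$.
> 2. For $j=1,\dots,m$ in order, and each $\pi'\in\mathcal N$, play $\pi'$ for $\lceil9\iota/\Delta_j^2\rceil$ episodes. If $|\widehat{\mathbb E}\ell_h^g|>2\Delta_j$ for some $h$ and $g\in\mathcal X$, return the alarm $(j,h,\pi')$. We call $g$ its *witness*.
>
> **Refine$(j,h)$:** For each $\pi_i\in\mathcal L_{j,h}$ and each $m=0,\dots,j-1$:
> 1. Let $\sigma_{i,m}=\pi_i\circ_{h-k+1}\beta(\mathcal X_j,m)$. If $\mathrm{Check}(\sigma_{i,m},\mathcal X_j,m)$ returns an alarm, return that alarm.
> 2. Play $\sigma_{i,m}$ for $\lceil n_0/\Delta_m\rceil$ episodes. Remove from $\mathcal G$ every $g$ that fails (5) for the weights $\{wu_m:w\in\mathcal W_{h,i}(\mathcal L_{j,h})\}$, with $u_m$ defined from $\mathcal X_j$.

### 4.2 Regret Bound

**Theorem 2.** Suppose Assumption 1 holds and the MDP is $(C,\delta)$-regular for $\delta=(16A)^{-q-1}$. Then Algorithm 2 satisfies
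$$\mathrm{Regret}(N)\le(CH/\delta)^{cq}\,N^{1/2+4/q}\sqrt{\log|\mathcal F|}.$$
Under Assumption 2 the first factor can be replaced by $(BHA^q)^{cq}$.

For example, suppose $Q^*$ is linear in $d$ features as in Section 2, and the transition densities are at most $C$. Then the regret is $\mathrm{poly}(A,C,H)\sqrt d\,N^{1/2+\eta}$ for every fixed $\eta>0$. The transitions need not be linear in these features.

### 4.3 How Far Regularity Can Be Relaxed

Let $\mathcal D$ be a set of distributions on $\mathcal S$. Call $\mathcal D$ *uniformly integrable* if for every $\delta>0$ there is a finite measure $\nu$ with $\rho(E)\le\nu(E)+\delta$ for all $\rho\in\mathcal D$ and all $E$. Consider the MDPs whose next-state distributions all lie in $\mathcal D$. The task is to find an $\epsilon$-optimal policy with probability at least $1/2$, given a class $\mathcal F\ni Q^*$.

**Theorem 3.**

(a) If $\mathcal D$ is uniformly integrable, then for every $A$ and $\eta>0$ the task can be solved in $O_{\mathcal D,A,\eta}\big(H(H/\epsilon)^{2+\eta}\log|\mathcal F|\big)$ episodes.

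(b) Otherwise, for every $b\ge1$ there is an $A$ such that, for arbitrarily small $\epsilon$, the task requires $\epsilon^{-b}$ episodes. This holds with both $H$ and $\log|\mathcal F|$ of order $\log(1/\epsilon)$.

## 5 Summary

With finitely many actions, a bounded feature embedding of the dynamics makes realizability sufficient for RL at nearly the contextual bandit rate. The features need not be known, and their dimension plays no role. Uniform integrability is the exact condition on the set of next-state distributions for the near-optimal sample complexity.

The algorithms enumerate $\mathcal F$ and the test weights, so they are not computationally efficient. We have not optimized the polynomial factors. We leave open whether the loss $N^{\eta}$ can be made logarithmic, and whether coverability alone can replace regularity.

## A Analysis and Proofs

We first prove the structural result, Lemma 3, and then a concentration lemma. Theorems 1 and 2 both follow from these two. We write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and nuclear norms.

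### A.1 The Matrix Product Lemma

**Lemma 1 (Splitting).** Assume $(C,\delta)$-regularity. Fix a stage $l$ and a probability measure $\mu$ on $\mathcal S$, and let $\bar\mu=\mu\otimes\mathrm{unif}$. There are a probability measure $\mu'$ on $\mathcal S$ and operators $T_0,T_1:L_2(\bar\mu)\to L_2(\mu')$ such that
$$\|T_0\|_{\rm HS}^2\le2C,\qquad\|T_1\|^2\le2\delta,\qquad\int\big((T_0+T_1)x\big)\,v\,d\mu'=\int x\,(P_lv)\,d\bar\mu$$
for all $x\in L_2(\bar\mu)$ and all bounded $v$.

*Proof.* Scale $\nu=\nu_l$ up to mass exactly $C$, and write $z=(s,a)$. Let $\Lambda(dz,ds')=\bar\mu(dz)P_l(ds'\mid z)$, with second marginal $\bar\mu P_l$. Define
$$\mu'=\tfrac12(\bar\mu P_l+\nu/C),\qquad\Lambda_1=(\Lambda-\bar\mu\otimes\nu)_+,\qquad\Lambda_0=\Lambda-\Lambda_1.$$
Define $T_i$ by $\langle T_ix,v\rangle=\int x(z)v(s')\,d\Lambda_i$. The claimed identity is immediate.

We have $0\le\Lambda_0\le\bar\mu\otimes\nu\le2C\,\bar\mu\otimes\mu'$. So $T_0$ has a kernel with values in $[0,2C]$ and integral at most $1$. This gives $\|T_0\|_{\rm HS}^2\le2C$.

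Let $E$ be a Hahn positive set of $\Lambda-\bar\mu\otimes\nu$, with sections $E_z$. For every measurable $Z$,
$$\Lambda_1(Z\times\mathcal S)=\int_Z\big(P_l(E_z\mid z)-\nu(E_z)\big)\,d\bar\mu\le\delta\,\bar\mu(Z).$$
The second marginal of $\Lambda_1$ is at most $2\mu'$. By Cauchy–Schwarz, $\langle T_1x,v\rangle^2\le\delta\|x\|^2\cdot2\|v\|^2$. ∎

**Lemma 2 (Triangular Whitening).** Let $Y=Y_0+Y_1$ be linear maps from $\mathbb R^L$ to a Hilbert space. There is an upper triangular matrix $U$ with positive diagonal such that
$$\|U\|\le1,\qquad\|YU\|\le1,\qquad\sum_{t=1}^L\log\frac1{U_{tt}}\le\|Y_0\|_*+\tfrac12\|Y_1\|_{\rm HS}^2.$$

*Proof.* Let $U$ be the inverse of the upper triangular Cholesky factor of $I+Y^*Y$. Then $U^\top U+(YU)^*(YU)=I$, which gives both norm bounds. If $\lambda_i$ are the singular values of $Y$, then
$$\sum_t\log\frac1{U_{tt}}=\tfrac12\log\det(I+Y^*Y)=\sum_i\tfrac12\log(1+\lambda_i^2).$$
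Put $\tau_i=\min(\lambda_i,1)$. Integrating $x/(1+x^2)\le\min(x,1)$ gives $\frac12\log(1+\lambda_i^2)\le\tau_i\lambda_i-\tau_i^2/2$.

Let $M$ have the singular vectors of $Y$ and the singular values $\tau_i$. Then $\|M\|\le1$, and the sum is at most
$$\langle M,Y_0\rangle+\langle M,Y_1\rangle-\tfrac12\|M\|_{\rm HS}^2\le\|Y_0\|_*+\tfrac12\|Y_1\|_{\rm HS}^2.\qquad∎$$

**Lemma 3 (Matrix Product Lemma).** Assume $(C,\delta)$-regularity and take the parameters (2). Fix $h\in[H]$ and any $\pi_1,\dots,\pi_L\in\Pi$. Let $\mathbb E_i$ denote expectation under $\pi_i\circ_{h-k+1}\mathrm{unif}$. There are an index $t\le L$ and weights $w_i\in\mathcal W_{h,i}(\pi_1,\dots,\pi_{t-1})$ for $i<t$, formed in (4) with this $\pi_t$, such that
$$|\mathcal E_h(g,\pi_t)|\le R\max_{i<t}\big|\mathbb E_i[w_i\ell_h^g]\big|+\Delta/2\qquad\text{for all }g\in\mathcal F.$$
An empty maximum is $0$.

*Proof.* **Step 1: repeated whitening.** Put $b=h-k$, $\theta=\sqrt{2A\delta}$ and $\alpha_l=\sqrt L\,\theta^{l-b}$. For $l=b,\dots,h$ we construct a probability measure $\mu_l$ and a map $X_l:\mathbb R^L\to L_2(\mu_l)$ whose columns $x_{l,t}$ have norm at most $\alpha_l$.

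Let $\mu_b$ be the average of the laws of $s_b$ under the $L$ policies. Let $x_{b,t}$ be the density of the $t$-th law. It is at most $L$ and has integral $1$, so its norm is at most $\sqrt L$.

Given $\mu_l$ and $X_l$, apply Lemma 1 to obtain $\mu_{l+1}$, $T_0$ and $T_1$. Let $Z$ have columns
$$(s,a)\mapsto A\,\pi_{t,l}(a\mid s)\,x_{l,t}(s).$$
Since $\sum_a\pi_{t,l}(a\mid s)^2\le1$, we have $\|Z\|_{\rm HS}^2\le AL\alpha_l^2$. Set $Y_i=T_iZ/\alpha_{l+1}$. Then
$$\|Y_0\|_*\le\frac{\|T_0\|_{\rm HS}\|Z\|_{\rm HS}}{\theta\alpha_l}\le\sqrt{\frac{CL}{\delta}}\le\frac L2,\qquad\tfrac12\|Y_1\|_{\rm HS}^2\le\frac{\delta AL}{\theta^2}=\frac L2.$$
Take $U_{l+1}$ from Lemma 2 and let $X_{l+1}=(T_0+T_1)ZU_{l+1}$. Its columns have norm at most $\alpha_{l+1}$, and $\sum_t\log(1/(U_{l+1})_{tt})\le L$.

Let $\gamma_t=\prod_{l=b+1}^h(U_l)_{tt}$. Summing over the $k$ stages gives
$$\sum_{t=1}^L\log(1/\gamma_t)\le kL.\tag{6}$$

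**Step 2: the columns as weighted trajectories.** Form $D_l$ from all $L$ policies. We claim that for $b<l\le h$, every $t$, and every bounded $v$,
$$\int x_{l,t}\,v\,d\mu_l=A^{l-b-1}\sum_{i=1}^L\mathbb E_i\Big[\big(U_{b+1}D_{b+1}\cdots D_{l-1}U_l\big)_{it}\,v(s_l)\Big].\tag{7}$$
By construction,
$$\int x_{l+1,t}\,v\,d\mu_{l+1}=\sum_{t'}(U_{l+1})_{t't}\int x_{l,t'}(s)\sum_a\pi_{t',l}(a\mid s)(P_lv)(s,a)\,d\mu_l(s).$$
For $l=b$ the integral on the right is $\mathbb E_{t'}v(s_{b+1})$, which proves (7) at stage $b+1$.

For $l>b$ the action $a_l$ is uniform under each $\mathbb E_i$. So the sum over $a$ is the conditional expectation of $A(D_l)_{t't'}v(s_{l+1})$ given the trajectory up to $s_l$. Substituting (7) at stage $l$ proves it at stage $l+1$.

**Step 3: isolating the diagonal.** By (6) there is a $t$ with $\gamma_t\ge e^{-k}$. Let $W=U_{b+1}D_{b+1}\cdots U_hD_h$. Apply (7) at stage $h$ with
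$$v(s)=\sum_a\pi_{t,h}(a\mid s)\,\mathbb E[\ell_h^g\mid s_h=s,a_h=a],\qquad|v|\le2.$$
This gives $\big|A^k\sum_i\mathbb E_i[W_{it}\ell_h^g]\big|\le2\alpha_h=2\sqrt L\,\theta^k$.

The matrix $W$ is upper triangular, and $W_{tt}=\gamma_t\prod_{l=b+1}^h\pi_{t,l}(a_l\mid s_l)$. Hence the terms $i>t$ vanish, and the term $i=t$ equals $\gamma_t\mathcal E_h(g,\pi_t)$. Dividing by $\gamma_t$,
$$|\mathcal E_h(g,\pi_t)|\le(eA)^k\sum_{i<t}\big|\mathbb E_i[W_{it}\ell_h^g]\big|+2\sqrt L\,(e\theta)^k.$$
Since $(e\theta)^2\le16A\delta=(16A)^{-q}$, the choice of $k$ makes the last term at most $\Delta/4$.

By triangularity, $W_{it}$ depends only on the leading $t\times t$ blocks of the factors. These blocks are contractions. Replace the block of each $U_l$ by a nearest point of $\mathcal U_t$. This yields a weight $w_i$ of the form (4) with $|w_i-W_{it}|\le k\zeta$. The added error is at most $2Rk\zeta=\Delta/4$. ∎

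### A.2 Concentration

**Lemma 4.** Suppose Assumption 1 holds and $\iota\ge1$. Play a fixed policy for $n\le N$ episodes. Fix a stage $h$ and at most $e^\omega$ weights, each bounded by $1$ and determined by the trajectory up to $(s_h,a_h)$. With probability at least $1-7H|\mathcal F|e^{\omega-\iota}$, all of the following hold.

1. $|\widehat{\mathbb E}\ell_l^g-\mathbb E\ell_l^g|\le3\sqrt{\iota/n}$ for all $l\in[H]$ and $g\in\mathcal F$.
2. $f^*$ passes (5).
3. If $g$ passes (5), then $|\mathbb E[w\ell_h^g]|\le8\sqrt{\iota\,\mathbb E[w^2]/n}+10\iota/n$ for every weight $w$.

*Proof.* Part 1 is Hoeffding's inequality with a union bound.

For part 2, condition on all trajectories up to $(s_h,a_h)$. The variables $w\ell_h^{f^*}$ are then independent and lie in intervals of length $3|w|$. By Assumption 1 their means are at most $2/N\le2/n$ in absolute value. By Hoeffding's inequality, (5) fails for a given $w$ with probability at most $2e^{-2\iota}$.

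For part 3, Bernstein's inequality gives
$$\big|(\widehat{\mathbb E}-\mathbb E)[w\ell_h^g]\big|\le\sqrt{8\iota\,\mathbb E[w^2]/n}+3\iota/n,\qquad\widehat{\mathbb E}[w^2]\le2\,\mathbb E[w^2]+2\iota/n.$$
These fail with probability at most $2e^{-\iota}$ and $e^{-\iota}$, respectively. Combine them with (5) and take a union bound over $w$ and $g$. ∎

Call a run *good* if these conclusions hold for every batch completed while all lists have length at most $L$. We apply Lemma 4 to each batch conditionally on the past. The proofs below show that lists never exceed length $L$ in a good run. In such a run $f^*$ remains in $\mathcal G$, so every selected $f$ is optimistic:
$$V_1^f(s_1)\ge J^*-1/N\ge J^*-\Delta.\tag{8}$$
If $\mathcal G$ ever becomes empty, the algorithms may act arbitrarily.

### A.3 Proof of Theorem 1

There are at most $HL^2$ batches, so the run is good with probability at least $1-p$. Consider a good run.

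Suppose a list $\mathcal L_h$ reaches length $L$, with entries $\pi_t=\pi_{g_t}$. By part 1 of Lemma 4, $|\mathcal E_h(g_t,\pi_t)|>\Delta$ for every $t$. Take $t$ and $w_i$ from Lemma 3. If $t>1$, then $g_t$ passed the tests made after $\pi_{t-1}$ was appended. Part 3 of Lemma 4 therefore gives
$$\big|\mathbb E_i[w_i\ell_h^{g_t}]\big|\le18\sqrt{\iota/n}\le\Delta/(2R)\qquad(i<t).$$
Lemma 3 now gives $|\mathcal E_h(g_t,\pi_t)|\le\Delta$, a contradiction.

So the algorithm returns within $HL$ iterations, each of at most $L$ batches. The returned $f$ satisfies $|\mathcal E_h(f,\pi_f)|\le3\Delta$ for all $h$. Its gaps vanish under $\pi_f$. By (1) and (8),
$$J^*-J(\pi_f)\le(3H+1)\Delta\le\epsilon.$$

It remains to bound $N=HL^2n$. Both $k$ and $\log(3/\zeta)$ are $O(\log(L/\Delta))$. Also $\log^2(1/\Delta)\le4q^2\Delta^{-1/q}$ and $q\le L$. Hence $\iota\le L^c\Delta^{-1/q}\log(|\mathcal F|/p)$. With (3), this gives
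$$N\le L^cH\Delta^{-2-5/q}\log(|\mathcal F|/p).$$
Under Assumption 2, Proposition 1 gives $L\le(BA^q)^c$. ∎

### A.4 Proof of Theorem 2

We first show that a policy that passes Check has low regret.

**Lemma 5.** Let $\pi$ be an $(\mathcal X,m)$-splice with $|\mathcal X|\le K$, and let $\mathcal N$ be the family used in $\mathrm{Check}(\pi,\mathcal X,m)$. Let $0\le j\le m$. Suppose $|\mathcal E_l(g,\pi')|\le3\Delta_j$ for all $l$, all $g\in\mathcal X$ and all $\pi'\in\mathcal N$. Then
$$\mathbb E_{\pi'}\sum_{l=1}^H\mathrm{gap}_l^f\le14AH^2K\Delta_j\qquad(f\in\mathcal X,\ \pi'\in\mathcal N).$$
If some $f\in\mathcal X$ satisfies (8), then $J^*-J(\pi')\le G\Delta_j$ for every $\pi'\in\mathcal N$.

*Proof.* Let $\Gamma_h(f,g)$ be the expectation of $\sum_{l\ge h}\mathrm{gap}_l^f$ under $\pi\circ_h\beta(\{g\},m)$. By the definition of $\beta$, we have $\Gamma_h(g,g)\le H\Delta_j$. Subtract (1) for $g$ from (1) for $f$, and take expectations under this policy. This gives
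$$\Gamma_h(f,g)\le\mathbb E_\pi\big[V_h^f(s_h)-V_h^g(s_h)\big]+7H\Delta_j.$$
Add the same inequality with $f$ and $g$ exchanged. Since $\Gamma_h\ge0$, we obtain $\Gamma_h(f,g)\le14H\Delta_j$.

At every stage and state, $\pi$ is dominated by $A\sum_{g\in\mathcal X}\beta(\{g\},m)$. Hence
$$\mathbb E_\pi\mathrm{gap}_h^f\le A\sum_{g\in\mathcal X}\Gamma_h(f,g)\le14AHK\Delta_j.$$
For $\pi'=\pi$, sum over all stages. For $\pi'=\pi\circ_h\beta(\{g\},m)$, sum over the stages before $h$ and add $\Gamma_h(f,g)$. This proves the first claim. By (1) and (8), the suboptimality exceeds this bound by at most $(3H+1)\Delta_j\le2AH^2K\Delta_j$. ∎

The hypothesis of Lemma 5 always holds for $j=0$. In a good run it holds for $j\ge1$ once Check has finished level $j$ without an alarm.

**Lemma 6.** In a good run of Algorithm 2, every list has length less than $L$ at the end of every iteration. There are at most $K$ iterations.

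*Proof.* Consider the first $K$ iterations, during which $|\mathcal X_j|\le K$. Three facts follow from the definition of the algorithm.

(i) $\mathrm{Refine}(j,h)$ can return only alarms of level less than $j$. Such an alarm empties the level-$j$ lists. So each level is appended to at most once per iteration. Moreover, every entry present at the end of an iteration was followed by a call of Refine that finished without an alarm.

(ii) We always have $\mathcal X_q\subseteq\dots\subseteq\mathcal X_1$, and $\mathcal X_j$ is emptied only together with the level-$j$ lists. By induction over calls, each call $\mathrm{Check}(\pi,\mathcal X,m)$ receives an $(\mathcal X,m)$-splice, and each entry of $\mathcal L_{j,h}$ is an $(\mathcal X_j,j)$-splice. In particular, each entry belongs to $\Pi$.

(iii) The witness of a level-$j$ alarm is either the current $f$ or a member of $\mathcal X_{j'}$ for some $j'>j$. That set was emptied at the previous level-$j$ alarm. So the witness was selected from $\mathcal G$ in a later iteration than that alarm.

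Suppose an iteration ends with $\mathcal L_{j,h}=(\pi_1,\dots,\pi_L)$, and consider the first such iteration. Let $g_1,\dots,g_L$ be the witnesses. Then $|\mathcal E_h(g_t,\pi_t)|>\Delta_j$ for all $t$. Take $t$ and $w_i$ from Lemma 3. We will show that
$$\big|\mathbb E_i[w_i\ell_h^{g_t}]\big|\le\Delta_j/(2R)\qquad(i<t).\tag{9}$$
Lemma 3 then gives $|\mathcal E_h(g_t,\pi_t)|\le\Delta_j$, a contradiction.

Fix $i<t$. Let $\mathcal X$, $\sigma_{i,m}$, $I_m$ and $u_m$ refer to the call of Refine that followed the appending of $\pi_{t-1}$. Let $\mathcal X'\supseteq\mathcal X$ be the set used by the call that followed $\pi_t$. Put
$$\sigma'=\pi_i\circ_{h-k+1}\beta(\mathcal X',j-1).$$
By (i), $\sigma'$ passed Check at level $j-1$. Apply Lemma 5 with any $f\in\mathcal X$. It gives $\mathbb E_{\sigma'}\chi\le G\Delta_{j-1}$, where $\chi$ is defined from $\mathcal X$. Therefore
$$\mathbb P_{\sigma'}(I_m)\le G\Delta_{j-1}/\Delta_{m+1}=G\kappa^2\Delta_j/\Delta_m.$$
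For $m<j-1$ this is Markov's inequality. For $m=j-1$ the right side exceeds $1$.

If $w_i\ne0$, then every $D_l$ in (4) is nonzero. So every action in the window is supported by one of $\pi_1,\dots,\pi_t$. By (ii), it is also supported by $\beta(\mathcal X',j-1)$, which gives it probability at least $1/A$. Using the likelihood ratio $u_m\le1$,
$$\mathbb E_{\sigma_{i,m}}[w_i^2u_m^2]\le\mathbb E_i[w_i^2\mathbf 1_{I_m}]\le\mathbb P_{\sigma'}(I_m)\le G\kappa^2\Delta_j/\Delta_m.$$

By (i) and (iii), $g_t$ passed the test on the batch from $\sigma_{i,m}$. That batch had at least $n_0/\Delta_m$ episodes. Part 3 of Lemma 4, the choice of $n_0$, and $\Delta\le\Delta_j$ give
$$\big|\mathbb E_i[w_i\mathbf 1_{I_m}\ell_h^{g_t}]\big|=\big|\mathbb E_{\sigma_{i,m}}[w_iu_m\ell_h^{g_t}]\big|\le8\sqrt{\frac{\iota G\kappa^2\Delta_j}{n_0}}+\frac{10\iota}{n_0}\le\frac{\Delta_j}{2Rq}.$$
Summing over the at most $q$ events $I_m$ proves (9).

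Finally, consider the vector whose $j$-th coordinate is $\sum_h|\mathcal L_{j,h}|$. Between iterations each coordinate lies in $\{0,\dots,HL-1\}$. Every completed iteration that raises an alarm increases this vector lexicographically. There are only $K=(HL)^q$ possible vectors. So at most $K-1$ such iterations are completed, and no more than $K$ iterations begin. ∎

*Proof of Theorem 2.* There are at most $N$ batches. So the run is good with probability at least $1-1/N$, and other runs contribute at most $1$ to the regret. In a good run, Lemma 5 bounds the regret of every episode, as follows.

- **Calls of Check.** At level $j$, a call plays at most $2HK$ policies. Each is played for at most $10\iota/\Delta_j^2$ episodes, at regret at most $G\Delta_{j-1}$ per episode. So one call costs at most $20qHKG\kappa\iota/\Delta$.
- **Test batches.** The policy $\sigma_{i,m}$ has passed Check at level $m$. Its batch costs at most $\lceil n_0/\Delta_m\rceil G\Delta_m\le2Gn_0$.
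- **The final policy.** It has passed Check at level $q$, so it costs at most $G\Delta N$.

By Lemma 6 there are at most $2Kq^2L$ calls of Check, and at most as many test batches. Hence
$$\mathrm{Regret}(N)\le1+G\Delta N+(HL)^{cq}R^2\kappa^2\iota/\Delta.$$
Since $\Delta\ge N^{-1/2}$, inequality (3) gives $R^2\kappa^2\le L^6N^{3/q}$. Also
$$\iota\le(HL)^{cq}\log|\mathcal F|\log^2N\le(HL)^{cq}N^{1/q}\log|\mathcal F|.$$
Substituting $\Delta=\sqrt{\log|\mathcal F|/N}$ proves the bound. The statement under Assumption 2 follows from Proposition 1. ∎

## B The Regularity Condition

### B.1 Proof of Proposition 1

Fix $h$. For state-action pairs $z_1,\dots,z_m$, let $\nu^m$ be the smallest measure dominating every $P_h(\cdot\mid z_i)$. Comparing densities gives a partition $E_1,\dots,E_m$ of $\mathcal S$ with $\nu^m(\mathcal S)=\sum_iP_h(E_i\mid z_i)$.

Let $\xi_i$ be independent uniform signs, and let $v_\xi=\sum_i\xi_i\mathbf 1_{E_i}$. By Assumption 2,
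$$\nu^m(\mathcal S)=\mathbb E\sum_i\xi_i(P_hv_\xi)(z_i)\le B\,\mathbb E\Big\|\sum_i\xi_i\phi_h(z_i)\Big\|\le B\sqrt m.$$

Now start from $\nu^0=0$. Whenever some $z$ and $E$ satisfy $P_h(E\mid z)>\nu^m(E)+\delta$, set $z_{m+1}=z$. Each such step increases the total mass by more than $\delta$, so $m\delta\le B\sqrt m$. The process therefore stops with $\sqrt m\le B/\delta$. The final measure satisfies Assumption 2′ and has mass at most $B^2/\delta$. ∎

### B.2 Proof of Theorem 3

Part (a) is Theorem 1 with $q=\lceil5/\eta\rceil$.

For part (b), let $\delta\in(0,1)$ be a value at which uniform integrability fails. We use it to embed a version of the standard tree construction (Krishnamurthy et al., 2016).

**Disjoint sets.** We claim that for every $m$ there are $\rho_1,\dots,\rho_m\in\mathcal D$ and disjoint sets $E_1,\dots,E_m$ with $\rho_i(E_i)\ge\delta/2$. By the choice of $\delta$, we can successively pick $\rho_i$ and $F_i$ with
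$$\rho_i(F_i)>\delta+\frac{2m}{\delta}\sum_{j<i}\rho_j(F_i).$$
Then $\rho_j(F_i)\le\delta/(2m)$ for $j<i$. The sets $E_i=F_i\setminus\bigcup_{i'>i}F_{i'}$ prove the claim.

**The instances.** Fix a depth $d$, and let $H=d+1$. Index such pairs $(\rho_x,E_x)$ by the nonempty action words $x$ of length at most $d$. Define the transitions as follows.

- At stage $1$, action $a$ leads to $\rho_a$.
- At stage $h\in\{2,\dots,d\}$, action $a$ in a state of $E_x$ with $|x|=h-1$ leads to $\rho_{xa}$.
- All other transitions use one fixed member of $\mathcal D$.

For each word $y$ of length $d$, instance $y$ pays reward $\mathbf 1\{s_H\in E_y\}$ at stage $H$ and nothing earlier. Let $\mathcal F$ consist of the optimal $Q$-functions of these $A^d$ instances.

**The bound.** Put $\epsilon=\frac12(\delta/2)^d$. In instance $y$, playing the word $y$ earns at least $2\epsilon$. So an $\epsilon$-optimal policy must reach $E_y$ at stage $H$ with probability at least $\epsilon$.

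Run any algorithm for $N$ episodes with all rewards set to zero. This run coincides with the run on instance $y$ unless some episode ends in $E_y$. That happens for at most $N$ words $y$. Because the sets are disjoint, the output policy reaches at most $1/\epsilon$ of them with probability at least $\epsilon$.

For a uniformly random $y$, the success probability is therefore at most $(N+1/\epsilon)/A^d$. Success probability $1/2$ on every instance requires
$$N\ge A^d/2-1/\epsilon.$$
Choose $A\ge(2/\delta)^{b+1}$, so that $A^d\ge(2\epsilon)^{-b-1}$. Then $N\ge\epsilon^{-b}$ for all large $d$. Both $H$ and $\log|\mathcal F|=d\log A$ are $O(\log(1/\epsilon))$. ∎
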